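\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Ch}{\mathcal{N}}
\newcommand{\head}[1]{\par\vspace{1.5mm}\textbf{#1}}
\allowdisplaybreaks
\begin{document}

\sloppy

\title{The Capacity Region of the Deterministic Cognitive Interference Channel with Partially Cooperating Destinations Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In this paper, we consider the cognitive interference channel with partially cooperating destinations (CIC-PC), in which the cognitive destination is also a relay for the primary destination. The capacity region of the semideterministic CIC-PC has been found only under additional conditions, although it has a single-letter description once the relay input, the primary input or the cognitive message is removed. We prove that there is no computable description in general. This holds even when both outputs are deterministic and the cognitive destination receives the cognitive input unchanged. For every rational $\lambda>1$ and every constant $G$, no algorithm that is given such a channel, with arbitrary finite alphabets, always finds the maximum of $\lambda R_1+R_2$ to within $G$ bits. Here $R_1$ is the cognitive rate and $R_2$ is the primary rate. Moreover, no single-letter region with computably bounded auxiliary alphabets is within a constant gap of capacity for all these channels. The same construction shows that the capacity of deterministic two-relay diamond networks cannot be computed to within any constant.
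\end{abstract}

\section{Introduction}
The cognitive interference channel (CIC) \cite{dmt} has two source--destination pairs, and the cognitive source knows the message of the primary source. Chu and Su \cite{chusu} allowed the cognitive destination to transmit as a relay, which gives the CIC with partially cooperating destinations (CIC-PC). Capacity results for degraded channels appear in \cite{kh,kaz}. For the semideterministic CIC-PC, where the relay observes a function of the inputs, the capacity region was given in \cite{chusu} under a high-gain-interference condition, and by Kazemi and Hashemgeloogerdi \cite{kh} under a weaker ``more capable'' condition. Neither condition allows the relay to influence the primary destination (Remark 1).

There was good reason to expect a formula without such conditions. The semideterministic problem has a single-letter solution if the relay has no input \cite{rtd}, if the primary source has no input \cite{lk}, or if the cognitive source has no message of its own \cite{ea}.

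In this paper, we show that the problem with all three features has no computable solution. Our channels are free of noise and have the form
\begin{align}
Y_1=X_1,\qquad Y_2=\big(X_1\oplus X',\,F(A,X_r)\big),\label{eq:model}
\end{align}
where $X_1$ is the cognitive input, $X_2=(X',A)$ is the primary input, $X_r$ is the relay input, and $F$ is a function on finite sets. Their sum capacity has a closed form. In contrast, for each rational $\lambda>1$, no algorithm approximates the maximum of $\lambda R_1+R_2$ to within a fixed additive constant for all $F$. We also show that no inner or outer bound with computably bounded auxiliary alphabets is within a constant gap of the capacity region on this class. As a by-product, we obtain the same inapproximability for the capacity of deterministic networks with one source, two relays and one destination.

Undecidability is known for other models, including finite-state channels \cite{epg} and network coding on arbitrary graphs \cite{li}. Wydaeghe \cite{wyd} constructed a Gaussian network with many relays whose capacity is a noncomputable number. The two results closest to ours are reported in \cite[Sec.~1]{wyd}. One, due to Peng, excludes a uniform one-bit approximation of the capacity of the discrete relay channel. The other gives a deterministic two-user interference channel with noncomputable sum capacity. The first applies to the noisy CIC-PC, which contains the relay channel. Neither decides the semideterministic case, because a relay channel with a noiseless relay observation is solved by \cite{ea}, and a deterministic interference channel with a cognitive source is solved by \cite{rtd}. Characterizations with unbounded auxiliary alphabets, such as that of \cite{ss} for the broadcast channel, are not excluded by our results.

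The one external result that we need is the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick \cite{bclv,bcv}, which builds on \cite{mip}. We also borrow several ideas. The trade-off between the output of a multiple access channel and the mutual information of its inputs is studied in \cite{sk,nle}. Channels that erase their output unless the inputs pass a test are used in \cite{lals}. Our tests contain two-source extractors \cite{cg}, and one step of the converse is the Fourier analysis of linearity and dictatorship tests \cite{blr,bchks,has}. The main work is to show that every nearly optimal code, of any block length, gives an almost perfect solution of a subgroup test.

Section II fixes the model. Section III proves an upper bound for the channels \eqref{eq:model}. Section IV states the main results and constructs the channels, and Section V concludes. The main step of the converse is in the Appendix.

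\section{Notations and Definitions}
\subsection{Notations}
All random variables take finitely many values, and logarithms have base 2. We write $X^n$ for a block of $n$ symbols, $\oplus$ for bitwise addition modulo 2, and $\triangle$ for symmetric difference. The identity of a free group is $e$. An \emph{action} of the free group on a set $\Sigma$ of generators assigns to each generator a permutation of a nonempty finite set $\Omega$. The image of $x\in\Omega$ under a group element $w$ is written $wx$.

\subsection{Definitions}
\textbf{Definition 1.} A CIC-PC is a memoryless channel $p(y_1,y_2|x_1,x_2,x_r)$ on finite alphabets. It is \emph{semideterministic} if $Y_1$ is a function of the three inputs, and \emph{deterministic} if both outputs are.

\head{Definition 2.} A code of length $n$ carries independent uniform messages $W_1,W_2$ of rates $R_1,R_2$. The block $X_1^n$ is a function of $(W_1,W_2)$, the block $X_2^n$ is a function of $W_2$, and $X_{r,i}$ is a function of $Y_1^{i-1}$. Destination $j$ estimates $W_j$ from $Y_j^n$. The capacity region $\mathcal{C}$ is the closure of the set of rate pairs attainable with vanishing average error probability. For $\lambda\geq0$, we put
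\begin{align}
\mu_\lambda=\max\{\lambda R_1+R_2:(R_1,R_2)\in\mathcal{C}\}.
\end{align}

\head{Definition 3.} Let $F:\mathcal{A}\times\{0,1\}^N\to\{0,1\}^\Lambda$, where $\mathcal{A}$ is finite. The channel $\Ch(F)$ is the deterministic CIC-PC \eqref{eq:model} with $A\in\mathcal{A}$ and $X_1,X',X_r\in\{0,1\}^N$. We write $B=X_r$ and $Z=F(A,B)$, and we denote the value of $\mu_\lambda$ for this channel by $\mu_\lambda(F)$.

\head{Definition 4.} A \emph{bounded formula} is an algorithm that produces, from the table of a deterministic CIC-PC, finite alphabets for finitely many random variables and a finite list of non-strict inequalities. Each inequality has rational coefficients and is affine in $R_1$, $R_2$, the joint probabilities and the joint entropies of the variables. The region of the formula is the closed convex hull of the nonnegative rate pairs that satisfy the list for some joint distribution.

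\vspace{1.5mm}
Markov chains and the channel law can be written as such inequalities. Thus Definition 4 covers single-letter regions with computable cardinality bounds, and their extensions to any computable number of letters.

\head{Remark 1.} The condition in \cite[Def.~5]{kh} requires $I(V,X_2;Y_1|X_r)$ to dominate $I(V,X_2,X_r;Y_2)$ for all input distributions. Read it as a non-strict inequality, and let $V$, $X_1$ and $X_2$ be constants. Then $I(X_r;Y_2)=0$ for every distribution of $X_r$, so $p(y_2|x_1,x_2,x_r)$ does not depend on $x_r$. By \cite[Remark~2]{kh}, the high-gain-interference condition has the same consequence.

\section{Upper Bound for the Channels $\Ch(F)$}
In this section, we show that dependence between the primary input and the relay input is paid for by the cognitive rate. The bound is the first step of the converse in Section IV.

\head{Theorem 1.} \emph{Let $(R_1,R_2)$ belong to the capacity region of $\Ch(F)$. For every $\delta>0$, there are $n$ and a distribution of $(A^n,B^n)$ such that, with $Z_i=F(A_i,B_i)$,}
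\begin{subequations}
\begin{align}
R_1&\leq N-\tfrac1n I(A^n;B^n)+\delta,\label{eq:ub1}\\
R_1+R_2&\leq N+\tfrac1n H(Z^n)+\delta.\label{eq:ub2}
\end{align}
\end{subequations}

\emph{Proof.} It suffices to treat a sequence of codes with vanishing error probability. For some $\delta_n\to0$, we have
\begin{align}
n(R_1-\delta_n)&\leq H(X_1^n|W_2)\label{eq:f1}\\
&\leq nN-I(W_2;X_1^n)\nonumber\\
&\leq nN-I(A^n;B^n),\label{eq:f2}
\end{align}
where \eqref{eq:f1} uses Fano's inequality and $Y_1=X_1$, and \eqref{eq:f2} holds because $A^n$ is a function of $W_2$ and $B^n$ is a function of $X_1^n$. For the primary rate,
\begin{align}
n(R_2-\delta_n)&\leq H(Y_2^n)-H(Y_2^n|W_2)\nonumber\\
&\leq nN+H(Z^n)-H(X_1^n|W_2),\label{eq:f3}
\end{align}
where \eqref{eq:f3} holds because $X_1^n$ is a function of $(Y_2^n,W_2)$. Adding \eqref{eq:f1} and \eqref{eq:f3} gives \eqref{eq:ub2}.\hfill$\blacksquare$

\head{Remark 2.} If $F$ takes $\nu$ distinct values, then $\mu_\lambda(F)=N+\log\nu$ for $0\leq\lambda\leq1$. The upper bound is \eqref{eq:ub2}. To attain it, take $R_1=0$ and let $W_2$ select the values of $F$. Source 1 tells the relay its input one step ahead, and source 2, which now knows $X_1$, cancels it in $X'$. Hence the restriction $\lambda>1$ below is necessary for this class.

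\section{Uncomputability Results for the Deterministic CIC-PC}
In this section, we first state the reduction and derive its consequences. We then construct the channels and prove achievability and the converse.

\head{Theorem 2.} \emph{From a Turing machine $M$ one can compute an integer $T_0$ and, for each integer $T\geq T_0$, a function $F_T$ and integers $R_1(T),R_2(T)$ with the following properties.}

\emph{(a) If $M$ halts, then $(R_1(T),R_2(T))$ is in the capacity region of $\Ch(F_T)$ for every $T\geq T_0$.}

\emph{(b) If $M$ does not halt, then for every $\lambda>1$,}
\begin{align}
\lim_{T\to\infty}\big[\lambda R_1(T)+R_2(T)-\mu_\lambda(F_T)\big]=+\infty.\label{eq:gap}
\end{align}

\head{Theorem 3.} \emph{Fix a rational $\lambda>1$ and a constant $G\geq0$.}

\emph{(a) No algorithm returns, for every $F$, a rational number within $G$ of $\mu_\lambda(F)$.}

\emph{(b) No bounded formula has, for every $F$, a region within Hausdorff distance $G$ of the capacity region of $\Ch(F)$. In particular, no bounded formula gives the capacity region of every deterministic CIC-PC, and hence none gives that of every semideterministic CIC-PC.}

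\vspace{1mm}
\emph{Proof.} We may take $G$ to be an integer. Suppose that the algorithm in (a) exists. By Theorem 2, $M$ does not halt if and only if, for some $T\geq T_0$, the estimate for $F_T$ is less than $\lambda R_1(T)+R_2(T)-G$. A search over $T$ would then enumerate the nonhalting machines, which is impossible.

Suppose that the formula in (b) exists. Its maximum of $2R_1+R_2$ is within $3G$ of $\mu_2(F)$, and its rates lie in $[0,N+\Lambda+G]$. Add to its list for $F_T$ the inequality
\begin{align*}
2R_1+R_2\geq 2R_1(T)+R_2(T)-3G.
\end{align*}
By Theorem 2 and compactness, $M$ does not halt if and only if the enlarged list is infeasible for some $T$. The largest violation of an inequality in the list is a computable continuous function on the product of a simplex and a square. The list is infeasible exactly when the minimum of this function is positive, and in that case a fine enough grid certifies it. Again we could enumerate the nonhalting machines.\hfill$\blacksquare$

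\subsection{Subgroup Tests}
Let $\Sigma_0$ be a finite set of generators, $K_0$ a finite subset of its free group, and $\mathcal{D}$ a family of subsets of $K_0$. A point $x$ of an action is \emph{accepted} if $\{w\in K_0:wx=x\}\in\mathcal{D}$.

\head{Theorem 4} (\cite[Thms.~7.3 and 7.4]{bclv}, \cite{bcv})\textbf{.} \emph{From a Turing machine $M$ one can compute $(\Sigma_0,K_0,\mathcal{D})$ such that the following hold. If $M$ halts, some action has all its points accepted. If $M$ does not halt, there is $\varepsilon>0$ such that in every action at least a fraction $\varepsilon$ of the points are not accepted.}

\vspace{1.5mm}
In \cite{bclv}, a test draws one of finitely many such conditions at random. The form above is obtained by requiring all the conditions of positive probability at once.

Our channels can enforce equalities, so we first remove the conditions $wx\neq x$. Let $\Sigma$ consist of $\Sigma_0$ and new generators $J$ and $h_{w,r}$, for $w\in K_0$ and $r=1,2,3$. Put $J_{w,r}=h_{w,r}Jh_{w,r}^{-1}$. Let $K$ be a finite set of reduced group words that contains $e$, $\Sigma$, $\Sigma^{-1}$, $K_0$ and all $J_{w,r}$, and is closed under deleting the leftmost letter. A tuple $(z_w)_{w\in K}$ with entries in any set \emph{passes} if, for some $P\in\mathcal{D}$,
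\begin{align*}
z_w&=z_e&&\text{for }w\in P,\\
z_w&\in\{z_{J_{w,1}},z_{J_{w,2}},z_{J_{w,3}}\}&&\text{for }w\in K_0\setminus P.
\end{align*}
If a tuple passes, so does every tuple that satisfies at least the same equalities between entries.

\head{Lemma 1.} \emph{(a) If $M$ halts, there is an action of $\Sigma$ in which $J$ is an involution without fixed points and $(wx)_{w\in K}$ passes for every $x$.}

\emph{(b) In any action of $\Sigma$, if $(wx)_{w\in K}$ passes and no $J_{w,r}$ fixes $x$, then $x$ is accepted.}

\vspace{1mm}
\emph{Proof.} For (a), take two copies of the action in Theorem 4, and let $J$ exchange them. For $w\in K_0$, the graph with edges $\{x,wx\}$, $wx\neq x$, has degree at most two, so it is a union of three matchings. Extend each matching to a pairing of all the points. Each pairing is an involution conjugate to $J$, and we choose $h_{w,r}$ so that $J_{w,r}$ is the $r$th pairing. Then every tuple passes with $P=\{w\in K_0:wx=x\}$. In (b), the set $P$ for which the tuple passes must equal $\{w\in K_0:wx=x\}$.\hfill$\blacksquare$

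\subsection{Construction of the Channel}
The inputs of $F_T$ consist of binary words placed in slots, and the output shows one piece of each word. Every new word costs $T$ bits of dependence between the two inputs. The cheapest way to fill the output is therefore to use each word once in every slot of its type, and the pattern of reuse is a family of permutations.

\emph{Types and slots.} Put $k=|\Sigma|+3$, and list $\Sigma\cup\{e\}$ as $g_3,\ldots,g_k$. A slot of type $c\in\{1,2\}$ is a pair $(c,w)$ with $w\in K$. A slot of type $c\in\{3,\ldots,k\}$ is a pair $(c,w)$ with $w,g_cw\in K$. The latter has two \emph{parents}, the slots $(1,w)$ and $(2,g_cw)$. Every type has at least one slot.

\emph{Weights.} If a type has $d$ slots, give them the weights $2^{r}/(2^d-1)$, $r=0,\ldots,d-1$. Write $q_s$ for the weight of slot $s$. Within a type the weights sum to one, and each weight exceeds the sum of all smaller ones.

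\emph{Lengths and pieces.} Let $L_0$ be the product of the denominators $2^d-1$ over the types, and put
\begin{align}
\tau=T^2,\qquad L=L_0T^4.
\end{align}
For each type $c$, partition the positions of a word of $cL$ bits into parts indexed by the slots $s$ of that type, with part $s$ of size $q_scL$. Partition the positions of a word of $L$ bits in the same proportions. The \emph{piece} of a word placed in slot $s$ is its restriction to part $s$.

\emph{Inputs.} One channel use has two \emph{sites}, and $\bar x$ denotes the site other than $x$. For each slot $s$ of type $c$ and each site $x$, the symbol $A$ contains a word $a_{s,x}$ of $cL$ bits. The symbol $B$ contains $\bar b_{s,x}=(b_{s,x},\gamma_{s,x})$, where $b_{s,x}$ has $L$ bits and the \emph{check} $\gamma_{s,x}$ has $T$ bits. Let $N$ be the total length of $B$, so that $N\geq2k(L+T)$. Let $\bar a_{s,x}$ be $a_{s,x}$ followed, when $c\geq3$, by the words of $A$ in the two parents of $s$ at site $x$.

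\emph{Check functions.} Compute $T_0$ such that $2^{\tau-T}\geq3((k+4)L+T)$ for all $T\geq T_0$.

\head{Lemma 2.} \emph{Let $T\geq T_0$ and $L\leq\ell\leq(k+3)L$. There is $\varphi:\{0,1\}^\ell\times\{0,1\}^L\to\{0,1\}^T$ with the following property. For all $\mathcal{S}\subseteq\{0,1\}^\ell$ and $\mathcal{S}'\subseteq\{0,1\}^{L+T}$ of size $2^\tau$, at most a fraction $2^{1-T}$ of the pairs $(a,(b,\gamma))\in\mathcal{S}\times\mathcal{S}'$ satisfy $\gamma=\varphi(a,b)$.}

\vspace{1mm}
\emph{Proof.} We use the counting argument of \cite{cg}. For a uniformly random $\varphi$, the number of such pairs is the sum, over $a\in\mathcal{S}$ and all $b$, of the independent indicators of $(b,\varphi(a,b))\in\mathcal{S}'$. Its mean is $2^{2\tau-T}$. By the Chernoff bound, it exceeds twice its mean with probability at most $\exp(-2^{2\tau-T}/3)$. There are at most $2^{2^\tau(\ell+L+T)}$ pairs of sets, so the union bound is less than one.\hfill$\blacksquare$

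\vspace{1.5mm}
For each type $c$, find by exhaustive search such a function $\varphi_c$, with $\ell$ the length of $\bar a_{s,x}$.

\emph{Output.} A pair of input symbols is \emph{valid} if the following hold at both sites $x$:
\begin{itemize}
\item[V1)] $\gamma_{s,x}=\varphi_c(\bar a_{s,x},b_{s,x})$ for every type $c$ and every slot $s$ of that type;
\item[V2)] the tuple $(a_{(1,w),x})_{w\in K}$ passes;
\item[V3)] $a_{(1,J),x}=a_{(1,e),\bar x}$.
\end{itemize}
On a valid pair, $F_T$ outputs the pieces of all $a_{s,x}$ and all $b_{s,x}$. On any other pair it outputs zeros. The output length and the target rates are
\begin{align}
\Lambda&=2L\sum_{c=1}^k(c+1),\nonumber\\
R_1(T)&=N-2kT,\qquad R_2(T)=\Lambda+2kT.\label{eq:target}
\end{align}

\subsection{Achievability}
\emph{Proof of Theorem 2(a).} Take the action in Lemma 1(a), on a set $\Omega$ of size $m=2n$. Identify the $n$ orbits of $J$ with $n$ channel uses, so that the points of $\Omega$ are the sites and $\bar x=Jx$.

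For each type $c$ and each $y\in\Omega$, let $u_c(y)$ and $v_c(y)$ be arbitrary words of $cL$ and $L$ bits. In slot $s=(c,w)$, put
\begin{align}
a_{s,x}=u_c(wx),\qquad b_{s,x}=v_c(wx).\label{eq:honest}
\end{align}
With $y=wx$, the argument $\bar a_{s,x}$ is $u_c(y)$ if $c\leq2$, and is $(u_c(y),u_1(y),u_2(g_cy))$ otherwise. Hence the check required by V1 depends only on $(c,y)$. Let $\gamma$ be the list of these $km$ checks. Then $A^n$ is a function of $u$, and $B^n$ is a function of $(v,\gamma)$. Conditions V2 and V3 hold by Lemma 1(a). Since $x\mapsto wx$ is a bijection, every part of every word is output exactly once. Thus $Z^n$ is a rearrangement of the $n\Lambda$ bits of $(u,v)$.

We now transmit over many blocks of length $n$. For block $i$, let $u^{(i)}$ consist of new bits of $W_2$ and $v^{(i)}$ of new bits of $W_1$. Source 1 knows both and computes the checks $\gamma^{(i)}$. In block $i$, the nodes act as follows.
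\begin{itemize}
\item Source 1 sends $(v^{(i+1)},\gamma^{(i+1)})$ in $km(L+T)$ fixed bit positions. It fills its other positions with new bits of $W_1$.
\item Source 2 forms $A^n$ from $u^{(i)}$. In $X'^n$, it puts new bits of $W_2$ in the same $km(L+T)$ positions and zeros elsewhere.
\item The relay forms $B^n$ from $(v^{(i)},\gamma^{(i)})$, which it received in block $i-1$.
\end{itemize}
Destination 1 reads $nN-kmT$ message bits per block. Destination 2 reads $(u^{(i)},v^{(i)})$ from $Z^n$ and computes $\gamma^{(i)}$. It then cancels $X_1^n$ in the fixed positions of block $i-1$. The number of bits of $W_2$ that it obtains per block is
\begin{align*}
(n\Lambda-kmL)+km(L+T)=n\Lambda+kmT.
\end{align*}
No errors occur. The first and last blocks cause a vanishing loss of rate, which gives \eqref{eq:target}.\hfill$\blacksquare$

\subsection{Converse}
The following theorem holds for all input distributions and is uniform in the block length.

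\head{Theorem 5.} \emph{If $M$ does not halt, there is $\eta>0$ with the following property. For all sufficiently large $T$, all $n$ and all distributions of $(A^n,B^n)$, the outputs $Z_i=F_T(A_i,B_i)$ satisfy at least one of}
\begin{subequations}
\begin{align}
H(Z^n)&\leq n(\Lambda-\eta L),\\
I(A^n;B^n)&\geq n(2k+\eta)T.
\end{align}
\end{subequations}

\emph{Proof.} See the Appendix.

\vspace{1.5mm}
\emph{Proof of Theorem 2(b).} Multiply \eqref{eq:ub1} by $\lambda-1$ and add \eqref{eq:ub2}. This gives
\begin{align*}
\mu_\lambda(F_T)\leq\lambda N+\sup\frac{H(Z^n)-(\lambda-1)I(A^n;B^n)}{n},
\end{align*}
where the supremum is over $n$ and the input distribution. By \eqref{eq:target},
\begin{align*}
\lambda R_1(T)+R_2(T)=\lambda N+\Lambda-2(\lambda-1)kT.
\end{align*}
We always have $H(Z^n)\leq n\Lambda$. By Theorem 5, the difference in \eqref{eq:gap} is therefore, for large $T$, at least
\begin{align*}
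\min\{\eta L-2(\lambda-1)kT,\ (\lambda-1)\eta T\},
\end{align*}
which tends to infinity.\hfill$\blacksquare$

\subsection{Deterministic Diamond Networks}
In a deterministic diamond network, a source has noiseless links of $C_1$ and $C_2$ bits per use to two relays. The relays send $A$ and $B$, and the destination receives $F(A,B)$. This is a case of the model in \cite{sk} and of the general deterministic relay networks in \cite{adt}.

\head{Corollary 1.} \emph{For every constant $G$, no algorithm that is given $F$ and integers $C_1,C_2$ always finds the capacity of this network to within $G$.}

\vspace{1mm}
\emph{Proof.} Use $F_T$ with $C_1=2L\sum_c c$ and $C_2=2k(L+T)$, so that $C_1+C_2=\Lambda+2kT$. If $M$ halts, the source sends $u$ to one relay and $(v,\gamma)$ to the other, and \eqref{eq:honest} achieves the rate $\Lambda$. For any reliable sequence of codes of rate $R$,
\begin{align*}
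nR-o(n)&\leq H(Z^n)\leq H(A^n,B^n)\\
&\leq n(\Lambda+2kT)-I(A^n;B^n).
\end{align*}
If $M$ does not halt, Theorem 5 gives $R\leq\Lambda-\eta T$ for large $T$. The argument for Theorem 3(a) now applies.\hfill$\blacksquare$

\section{Conclusions}
We showed that the capacity region of the deterministic CIC-PC cannot be computed from the channel, even to within a constant gap. This excludes a single-letter characterization of the semideterministic CIC-PC with computably bounded auxiliary alphabets. The results concern one algorithm or formula for channels with arbitrary finite alphabets. We do not exhibit an individual channel with a noncomputable region. Our relay also shares the channel with the primary source, and the proof does not cover an orthogonal relay link.

\appendix[Proof of Theorem 5]
Let $M$ be a machine that does not halt, and suppose that the conclusion fails. Then along a sequence $T\to\infty$ there are block lengths $n$ and input distributions with
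\begin{subequations}
\begin{align}
H(Z^n)&\geq n\Lambda-o(nL),\label{eq:as1}\\
I(A^n;B^n)&\leq(2k+o(1))nT.\label{eq:as2}
\end{align}
\end{subequations}
We construct actions in which almost all points are accepted, contrary to Theorem 4. All asymptotic statements refer to this sequence, and the implied constants depend only on $M$. We assume nothing about the growth of $n$.

\subsection{Conventions}
From now on, $A$ and $B$ denote the entire input blocks. Let $\Omega$ be the set of the $m=2n$ sites. A \emph{cell} is a pair $j=(s,x)$ of a slot and a site. It has the type of $s$ and the weight $q_j=q_s$. We identify a slot with its set of $m$ cells. We write $A^{(c)}$ for the words of $A$ of type $c$, and define $A^{<c}$ and $A^{\leq c}$ accordingly.

We measure entropy and mutual information on different scales:
\begin{align*}
\hh(\cdot|\cdot)=\frac{H(\cdot|\cdot)}{mL},\qquad
\ii(\cdot;\cdot|\cdot)=\frac{I(\cdot;\cdot|\cdot)}{mT}.
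\end{align*}
The signs $\approx$, $\lesssim$ and $\gtrsim$ allow an additive error $o(1)$. Thus \eqref{eq:as2} says $\ii(A;B)\lesssim k$. We say that $U$ \emph{determines} $V$ if $\hh(V|U)\approx0$.

A \emph{random set} is a set of cells or sites defined on a finite probability space that carries $(A,B)$. It may depend on the inputs in any way. For a random set $D$, put
\begin{align*}
\|D\|=\frac{\E|D|}{m},\qquad q(D)=\frac1m\E\sum_{j\in D}q_j,
\end{align*}
the second for sets of cells. The cells of each type have total weight one, and $q(D)\approx0$ is equivalent to $\|D\|\approx0$. We write $A_D$, $\bar A_D$ and $B_D$ for the set $D$ together with the words $a_j$, $\bar a_j$ and $\bar b_j$, respectively, for $j\in D$. The same notation applies to other families of words.

Each step below uses a bounded number of random sets. Their joint entropy is $O(m)$. Adjoining them to an argument or a condition of $\hh$ or $\ii$ therefore changes its value by $o(1)$, and we do so without comment. An \emph{$A$-variable} is a function of $A$ and of boundedly many random sets. A \emph{$B$-variable} is defined in the same way.

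\emph{Nearly uniform families.} A family $\xi=(\xi_j)$ of binary words is \emph{nearly uniform given $V$} if $H(\xi|V)$ is within $o(mL)$ of its total length. In that case, for every random set $D$ of its indices,
\begin{align}
H(\xi_D|V,\xi_{D^c})\geq\E\sum_{j\in D}\operatorname{length}(\xi_j)-o(mL).\label{eq:unif}
\end{align}
Indeed, $H(\xi_{D^c})$ is at most $O(m)$ plus the expected length of the words outside $D$.

The output is a function of the pieces and of the set of valid channel uses. By \eqref{eq:as1}, the pieces of $A$ and $B$ are jointly nearly uniform. Also, $H(Z^n)$ is at most $n$ plus $\Lambda$ times the expected number of valid uses, so the expected number of invalid uses is $o(m)$. Since $I(A;B)=o(mL)$, the pieces of $B$ are nearly uniform given $A$. Hence
\begin{align}
\hh(B_D)\geq\hh(B_D|A)\gtrsim q(D)\label{eq:bob}
\end{align}
for every random set $D$ of cells.

\emph{Fresh words.} A word is \emph{fresh given $V$} if its realized value has conditional probability at most $2^{-\tau}$ given the realized value of $V$. A word that is not fresh can be specified by $\tau$ bits once $V$ is known. Consider words $\xi_j$ indexed by cells in a fixed order, and let $\Phi$ be the set of $j$ for which $\xi_j$ is fresh given some variable $V_j$. If $V_j=(V,\xi_{<j})$ for all $j$, then specifying the words in order gives
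\begin{align}
H(\xi|V,\xi_\Phi)=O(m\tau).\label{eq:list1}
\end{align}
If instead every $V_j$ is a function of $V$, then every random set $E$ disjoint from $\Phi$ satisfies
\begin{align}
H(\xi_E|V)=O(m\tau).\label{eq:list2}
\end{align}

\emph{Summation by parts.} For real numbers $y_1,\ldots,y_k$, put $\Delta_c=\sum_{d\leq c}dy_d$. Then
\begin{align}
\sum_{c=1}^ky_c=\sum_{c<k}\frac{\Delta_c}{c(c+1)}+\frac{\Delta_k}{k}.\label{eq:abel}
\end{align}
So if $\Delta_c\gtrsim0$ for all $c$ and $\sum_cy_c\lesssim0$, then $y_c\approx0$ for all $c$.

\subsection{The Cost of Fresh Words}
Fix a cell $j$ and a value $v$ of a random variable $V$. Let $\mathcal{E}$ be the event that V1 holds at $j$ and that $\bar a_j$ and $\bar b_j$ are both fresh given $V$. We claim that
\begin{align}
I(\bar a_j;\bar b_j|V=v)\geq T\Pr\{\mathcal{E}|V=v\}-2.\label{eq:charge}
\end{align}
The restriction of either conditional marginal to its fresh values has mass at most one and entries at most $2^{-\tau}$. It is therefore dominated by a mixture of uniform distributions on sets of size $2^\tau$. By Lemma 2, the product of the conditional marginals gives $\mathcal{E}$ probability at most $2^{1-T}$. Data processing for relative entropy, applied to the indicator of $\mathcal{E}$, gives the lower bound $(T-1)\Pr\{\mathcal{E}|V=v\}-1$. This proves \eqref{eq:charge}.

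We apply \eqref{eq:charge} first while revealing the words of $A$, and then while revealing those of $B$.

\head{Lemma 3.} \emph{Let $D$ be a random set of cells of type $c$. Let $U$ be an $A$-variable such that the parent words of the cells of $D$, if any, are functions of $(U,D)$. Fix an order of the cells. Let $\Phi$ be the set of $j\in D$ for which $a_j$ is fresh given $V_j=(U,D,(a_i)_{i\in D,\,i<j})$. Then}
\begin{align}
\ii(A_D;B_D|U)\gtrsim\|\Phi\|\gtrsim\hh(A_D|U)/c.\label{eq:costA}
\end{align}

\emph{Proof.} Let $E$ be the set of $j\in D$ for which $\bar b_j$ is not fresh given $V_j$. All the $V_j$ are functions of $A$ and of the same boundedly many random sets. By \eqref{eq:list2}, $\hh(B_E|A)\approx0$, and so $\|E\|\approx0$ by \eqref{eq:bob}.

Given a value of $V_j$ with $j\in D$, the words $a_j$ and $\bar a_j$ are functions of each other. Expand $I(A_D;B_D|U,D)$ by the chain rule over the words of $A_D$. In the term for $j$, keep only $\bar b_j$ from $B_D$ and apply \eqref{eq:charge}. The event $\mathcal{E}$ holds at every cell of $\Phi\setminus E$ that belongs to a valid channel use. This proves the first inequality. By \eqref{eq:list1}, $H(A_D|U)\leq cL\,\E|\Phi|+O(m\tau)$, which proves the second.\hfill$\blacksquare$

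\head{Lemma 4.} \emph{For every $A$-variable $U$ there is a random set of cells $\cl(U)$, on the same probability space, with two properties. First, $U$ determines $\bar A_{\cl(U)}$. Second, for every random set $D$ disjoint from $\cl(U)$ and every $B$-variable $V$ on that space,}
\begin{align}
\ii(\bar A_D;B_D|U,V)\gtrsim\hh(B_D|V).\label{eq:costB}
\end{align}

\emph{Proof.} Among the finitely many random sets on the space, let $C=\cl(U)$ maximize
\begin{align}
T^3\,\E|C|-H(\bar A_C|U).\label{eq:max}
\end{align}
Comparison with the empty set gives $H(\bar A_C|U)=O(mT^3)=o(mL)$, which is the first property.

Put $V_j=(U,V,D,(\bar b_i)_{i\in D,\,i<j})$. Let $\Phi$ be the set of $j\in D$ for which $\bar b_j$ is fresh given $V_j$. Let $E$ be the set of $j\in D$ for which $\bar a_j$ is not fresh given $V_j$. The chain rule over the words of $B_D$ and \eqref{eq:charge} give
\begin{align*}
\ii(\bar A_D;B_D|U,V)\gtrsim\|\Phi\|-\|E\|.
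\end{align*}
Each $\bar b_j$ has $(1+o(1))L$ bits, so \eqref{eq:list1} gives $\|\Phi\|\gtrsim\hh(B_D|U,V)$. Moreover, $\hh(B_D|U,V)\approx\hh(B_D|V)$, because $I(B_D;U|V)\leq I(A;B)+O(m)=o(mL)$.

It remains to bound $E$. By \eqref{eq:list2}, $H(\bar A_E|U,B)=O(m\tau)$. Since $I(\bar A_E;B|U)\leq I(A;B)+O(m)$, we get $H(\bar A_E|U)=O(m\tau)$. Replacing $C$ by the disjoint union $C\cup E$ therefore increases \eqref{eq:max} by at least $T^3\E|E|-O(mT^2)$. Maximality gives $\|E\|=O(1/T)$.\hfill$\blacksquare$

\subsection{Every Slot Is Nearly Uniform}
By the chain rule and Lemma 3,
\begin{align*}
k\gtrsim\sum_c\ii(A^{(c)};B|A^{<c})\gtrsim\sum_c\frac{\hh(A^{(c)}|A^{<c})}{c},
\end{align*}
and the second inequality holds term by term. The pieces give $\hh(A^{\leq c})\gtrsim\sum_{d\leq c}d$. Applying \eqref{eq:abel} to $y_c=\hh(A^{(c)}|A^{<c})/c-1$, we find that for every $c$,
\begin{align}
\hh(A^{(c)}|A^{<c})\approx c,\qquad\ii(A^{(c)};B|A^{<c})\approx1.\label{eq:budget}
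\end{align}
In particular, $\hh(A^{<c})\approx\sum_{d<c}d$. The pieces of $A$ of types at most $c$ are nearly uniform, so those of type $c$ are nearly uniform given $A^{<c}$.

For the rest of this subsection, fix $c$ and put $U=A^{<c}$. All sets consist of cells of type $c$. Define
\begin{align*}
\alpha(D)=\hh(A_D|U)/c.
\end{align*}
Up to $o(1)$, this function is monotone and subadditive, and it equals one on the set of all cells of type $c$. By \eqref{eq:unif},
\begin{align}
q(D)\lesssim\alpha(D)\lesssim\|D\|.\label{eq:alpha}
\end{align}

\head{Lemma 5.} \emph{Every random set $D$ is contained in a random set $C$ such that $\alpha(C)\approx\alpha(D)$ and, for every random set $E$,}
\begin{align}
\alpha(E)\approx\alpha(E\cap C)+\alpha(E\setminus C).\label{eq:split}
\end{align}

\emph{Proof.} Let $D_0$ be the set of cells of type $c$ outside $\cl(U)$. By Lemma 4 and \eqref{eq:alpha}, the remaining cells of type $c$ have weight $o(1)$. Hence $\hh(B_{D_0})\gtrsim1$ by \eqref{eq:bob}. For any random set $E$,
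\begin{align}
1&\gtrsim\ii(A^{(c)};B_E|U)+\ii(A^{(c)};B_{D_0}|U,B_E)\label{eq:s1}\\
&\gtrsim\alpha(E)+\hh(B_{D_0}|B_E)\label{eq:s2}\\
&\gtrsim\alpha(E)+1-\hh(B_E),\nonumber
\end{align}
where \eqref{eq:s1} uses \eqref{eq:budget} and the chain rule, and \eqref{eq:s2} uses Lemmas 3 and 4. Therefore
\begin{align}
\alpha(E)\lesssim\hh(B_E).\label{eq:ab}
\end{align}

Now let $C$ consist of $D$ and the cells of type $c$ in $\cl(U,A_D)$. Let $C'$ consist of the other cells of type $c$. Then $\alpha(C)\approx\alpha(D)$, and
\begin{align}
1&\gtrsim\ii(A_D;B|U)+\ii(A^{(c)};B|U,A_D)\nonumber\\
&\gtrsim\alpha(D)+\hh(B_{C'})\label{eq:s3}\\
&\gtrsim\alpha(C)+\alpha(C'),\label{eq:s4}
\end{align}
where \eqref{eq:s3} uses Lemmas 3 and 4, and \eqref{eq:s4} uses \eqref{eq:ab}. Since $\alpha(C\cup C')\approx1$, we conclude that $I(A_C;A_{C'}|U)=o(mL)$. The same bound then holds for $A_{E\cap C}$ and $A_{E\setminus C}$, which is \eqref{eq:split}.\hfill$\blacksquare$

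\head{Lemma 6.} \emph{Every slot $s$ of type $c$ has $\alpha(s)\approx1$. That is, its $m$ words $a_{s,x}$ are nearly uniform given $A^{<c}$.}

\vspace{1mm}
\emph{Proof.} We use induction in order of decreasing weight. Order the cells of type $c$ with those of $s$ first, and apply Lemma 3 to the set of all these cells. By \eqref{eq:budget}, the fresh set satisfies $\|\Phi\|\lesssim1$. Put $P=s\cap\Phi$ and $Q=s\setminus\Phi$. Applying \eqref{eq:list1} to all the cells, and to the initial segment $s$, gives
\begin{align}
\alpha(\Phi)\approx1,\qquad\alpha(P)\approx\alpha(s).\label{eq:fresh}
\end{align}
Take $C\supseteq Q$ from Lemma 5, and put $\rho=\alpha(C)$. Then $\rho\approx\alpha(Q)\lesssim\|Q\|$.

Let $t$ be a slot of type $c$ heavier than $s$. By \eqref{eq:split}, the complement of $C$ has $\alpha$-value $1-\rho+o(1)$. Since $\alpha(t)\approx1$ by induction,
\begin{align*}
\|t\cap C\|\gtrsim\alpha(t\cap C)\gtrsim\rho.
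\end{align*}
For $s$ itself, we have $s\setminus C=P\setminus C$. Applying \eqref{eq:split} to $P$ and to $s$, and using \eqref{eq:fresh}, we get
\begin{align*}
\|P\cap C\|\gtrsim\alpha(P\cap C)\approx\alpha(s\cap C)\gtrsim\alpha(Q)\approx\rho.
\end{align*}
The sets $P\cap C$ and $Q$ are disjoint subsets of $s\cap C$. Let $q'$ be the sum of the weights of the slots of type $c$ lighter than $s$. By \eqref{eq:alpha},
\begin{align*}
\rho\gtrsim q(C)\gtrsim(1-q')\rho+q_s\|Q\|.
\end{align*}
Hence $q_s\|Q\|\lesssim q'\rho\lesssim q'\|Q\|$. The weights were chosen so that $q_s>q'$, and so $\|Q\|\approx0$.

It follows that $\|P\|\approx1$. Since $\|\Phi\|\lesssim1$, we have $\|\Phi\setminus P\|\approx0$. Thus $\alpha(P)\approx\alpha(\Phi)$, and \eqref{eq:fresh} completes the induction.\hfill$\blacksquare$

\subsection{Moving Sets between Slots}
For a slot $s$ and a random set $S\subseteq\Omega$, write $A[s,S]=A_{\{s\}\times S}$ and $\bar A[s,S]=\bar A_{\{s\}\times S}$. If $s$ has type $c$, then Lemma 6 and \eqref{eq:unif} give
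\begin{align}
\hh(A[s,S])\approx\hh(A[s,S]\,|A^{<c})\approx c\|S\|.\label{eq:slot}
\end{align}

\head{Lemma 7.} \emph{Let $s$ and $s'$ be slots of the same type $c\geq3$. For every random set $S\subseteq\Omega$ there is a random set $S'\subseteq\Omega$, on the same space, such that $\|S'\|\approx\|S\|$ and $\bar A[s,S]$ determines $\bar A[s',S']$.}

\vspace{1mm}
\emph{Proof.} Put $U=\bar A[s,S]$, $\sigma=\|S\|$ and $C=\cl(U)$. The variable $U$ has three components $U_1,U_2,U_3$, of types $1$, $2$ and $c$. Apply Lemma 3 to them in this order, each time conditioning on the earlier ones. By \eqref{eq:slot}, $\ii(U;B)\gtrsim3\sigma$. Lemma 4, applied to all cells outside $C$, and \eqref{eq:bob} give $\ii(A;B|U)\gtrsim k-q(C)$. The two mutual informations sum to at most $k+o(1)$, so
\begin{align}
q(C)\gtrsim3\sigma.\label{eq:t1}
\end{align}

Let $z_d$ be the weight of the part of $C$ of type $d$. Let $\sigma_d=\sigma$ for $d\in\{1,2,c\}$, and $\sigma_d=0$ otherwise. The pieces of $A$ in the cells of $C$ of types at most $r$ are determined by $U$, and also by $A^{\leq r}$. Hence, for every $r$,
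\begin{align}
\sum_{d\leq r}dz_d\lesssim\hh(U)-\hh(U|A^{\leq r})\lesssim\sum_{d\leq r}d\sigma_d,\label{eq:t2}
\end{align}
where the first inequality uses \eqref{eq:unif}, and the second uses \eqref{eq:slot} and the chain rule. By \eqref{eq:t1} and \eqref{eq:t2}, we can apply \eqref{eq:abel} to $y_d=\sigma_d-z_d$. In particular, $z_c\approx\sigma$.

For each slot $t$ of type $c$, the variable $U$ determines $A_{t\cap C}$. By \eqref{eq:slot},
\begin{align*}
c\|t\cap C\|\lesssim\hh(U|A^{<c})\lesssim c\sigma.
\end{align*}
But $\sum_tq_t\|t\cap C\|=z_c\approx\sigma$, and the weights $q_t$ are positive constants with sum one. Hence $\|t\cap C\|\approx\sigma$ for every such $t$. Take for $S'$ the set of sites of $s'\cap C$.\hfill$\blacksquare$

\vspace{1.5mm}
For $d\in\{1,2\}$ and $w,w'\in K$, write $(w,S)\sim_d(w',S')$ if each of $A[(d,w),S]$ and $A[(d,w'),S']$, together with $A^{<d}$, determines the other. This relation is symmetric and transitive. It is preserved by taking unions on both sides, and by changing a set in $o(m)$ sites on average. By \eqref{eq:slot}, it implies $\|S\|\approx\|S'\|$. Conversely, if $\|S\|\approx\|S'\|$, then either direction of determination implies the other.

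We also have the following \emph{uniqueness property}. Suppose that $(w,S)\sim_d(w',S')$ and that $(A[(d,w),S],A^{<d})$ determines $A[(d,w'),S'']$. Then
\begin{align}
\|S''\setminus S'\|\approx0.\label{eq:unique}
\end{align}
Indeed, given $A^{<d}$, the words of slot $(d,w')$ at $S'$ determine those at $S''\setminus S'$, and Lemma 6 and \eqref{eq:unif} apply.

\head{Lemma 8.} \emph{The relations $\sim_1$ and $\sim_2$ coincide, and we write $\sim$ for both. For all $w,w'\in K$ and every random set $S$, there is $S'$ on the same space with $(w,S)\sim(w',S')$. If $g\in\Sigma\cup\Sigma^{-1}$ and $w,w',gw,gw'\in K$, then}
\begin{align}
(w,S)\sim(w',S')\iff(gw,S)\sim(gw',S').\label{eq:equiv}
\end{align}

\emph{Proof.} Apply Lemma 7 to slots $(c,w)$ and $(c,w')$ with $c\geq3$, and call the resulting set $S^*$. Let $U_1,U_2,U_3$ be as in its proof, and let $U_1',U_2',U_3'$ be the corresponding components of $\bar A[(c,w'),S^*]$. By \eqref{eq:slot}, both $I(U_2,U_3;A^{(1)})$ and $I(U_3;A^{\leq2})$ are $o(mL)$. Hence
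\begin{align*}
\hh(U_1'|U_1)&\approx\hh(U_1'|U_1,U_2,U_3)\approx0,\\
\hh(U_2'|U_2,A^{(1)})&\approx\hh(U_2'|U_2,U_3,A^{(1)})\approx0.
\end{align*}
Since $\|S^*\|\approx\|S\|$, this gives
\begin{align}
(w,S)\sim_1(w',S^*),\quad(g_cw,S)\sim_2(g_cw',S^*).\label{eq:both}
\end{align}
By \eqref{eq:unique}, either relation in \eqref{eq:both} specifies $S^*$ up to $o(m)$ sites on average. So a set that satisfies one of them satisfies both. The type with $g_c=e$ has a slot for every $w\in K$, and it gives the first two assertions. The other types give \eqref{eq:equiv} for $g\in\Sigma$. Reading that equivalence from right to left gives it for $g\in\Sigma^{-1}$.\hfill$\blacksquare$

\subsection{Extracting Permutations}
Put $\omega=(A,B)$. Call a random set $S\subseteq\Omega$ a \emph{probe} if it is uniformly distributed over all subsets of $\Omega$ and independent of $\omega$. If $S$ is a probe and $\pi$ is a permutation that depends only on $\omega$, then $\pi S$ is also a probe.

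\head{Lemma 9.} \emph{For each $w\in K$ there is a permutation $\pi_w$ of $\Omega$, depending only on $\omega$, such that every probe $S$ satisfies}
\begin{align}
(e,S)\sim(w,\pi_w^{-1}S).\label{eq:perm}
\end{align}
\emph{We can take $\pi_e$ to be the identity.}

\vspace{1mm}
\emph{Proof.} Apply Lemma 8 on the space of the pair $(\omega,S)$. It gives a function $D_\omega(\cdot)$ with $(e,S)\sim(w,D_\omega(S))$. This statement depends only on the joint distribution of $(\omega,S)$, so it holds with the same function for every probe.

Let $S_1,S_2,S_3$ be probes, possibly dependent on each other, and put $D_i=D_\omega(S_i)$. Any union of the $S_i$ is related to the corresponding union of the $D_i$, so their expected sizes differ by $o(m)$. By inclusion--exclusion, the same holds for each of the eight regions of the two Venn diagrams.

Let $f_{\omega,x}(S)$ be $-1$ if $x\in D_\omega(S)$ and $+1$ otherwise. Expand $f=f_{\omega,x}$ as $\sum_P\hat f(P)\chi_P$, where $P$ ranges over the subsets of $\Omega$ and $\chi_P(S)=(-1)^{|P\cap S|}$. Averaging over $\omega$ and a uniform site $x$, we obtain
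\begin{align}
\E\hat f(\emptyset)&\approx0,\label{eq:F1}\\
\E\sum_P\hat f(P)^3&\approx1,\label{eq:F2}\\
\E\sum_P2^{-|P|}\hat f(P)^2&\approx\tfrac12.\label{eq:F3}
\end{align}
Here \eqref{eq:F1} is the relation $\|D_1\|\approx1/2$. For \eqref{eq:F2}, take $\omega,S_1,S_2$ independent and $S_3=S_1\triangle S_2$. The left side is then $\E f(S_1)f(S_2)f(S_3)$, and every site lies in an even number of the $S_i$. For \eqref{eq:F3}, obtain $S_2$ from $S_1$ by flipping the membership of each site independently with probability $1/4$. The left side is then $\E f(S_1)f(S_2)=1-2\|D_1\triangle D_2\|$.

Let $P^*$ maximize $\hat f(P)$. Since $\sum_P\hat f(P)^2=1$, \eqref{eq:F2} gives $\E\hat f(P^*)\approx1$. Thus $f(S)\neq\chi_{P^*}(S)$ with probability $o(1)$, and we may replace $f$ by $\chi_{P^*}$ in \eqref{eq:F1} and \eqref{eq:F3}. This gives $\Pr\{P^*=\emptyset\}\approx0$ and $\E2^{-|P^*|}\approx1/2$, so $|P^*|=1$ with probability $1-o(1)$. Let $\psi(x)$ be the element of $P^*$ in that case, and put $\psi(x)=x$ otherwise. The map $\psi$ depends only on $\omega$, and $\|D_\omega(S)\triangle\psi^{-1}S\|\approx0$. Hence $(e,S)\sim(w,\psi^{-1}S)$ for every probe.

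Finally, let $S'$ agree with $S$ on the image of $\psi$ and be drawn independently and uniformly elsewhere. Then $S'$ is a probe and $\psi^{-1}S'=\psi^{-1}S$. So $(e,S)\sim(e,S')$, and \eqref{eq:unique} gives
\begin{align*}
\tfrac12\|\Omega\setminus\psi(\Omega)\|=\|S\triangle S'\|\approx0.
\end{align*}
We can therefore turn $\psi$ into a permutation $\pi_w$ by changing $o(m)$ of its values on average.\hfill$\blacksquare$

\subsection{Verifying the Test}
We say that a property holds at \emph{almost all} sites if the expected number of exceptions is $o(m)$. For each value of $\omega$, let every generator $g\in\Sigma$ act on $\Omega$ as $\pi_g$.

First, we compare this action with the permutations $\pi_w$. Let $g\in\Sigma\cup\Sigma^{-1}$ and $w,gw\in K$, and let $S$ be a probe. Then
\begin{align*}
(gw,\pi_{gw}^{-1}\pi_gS)\sim(e,\pi_gS)\sim(g,S)\sim(gw,\pi_w^{-1}S),
\end{align*}
where the first two relations are \eqref{eq:perm} for the probe $\pi_gS$, and the third follows from \eqref{eq:perm} and \eqref{eq:equiv}. By \eqref{eq:unique}, the sets at the two ends differ in $o(m)$ sites on average. Given $\omega$, a site $x$ with $\pi_g^{-1}\pi_{gw}x\neq\pi_wx$ lies in exactly one of them with probability $1/2$. Hence $\pi_{gw}x=\pi_g\pi_wx$ at almost all sites. The choice $w=g^{-1}$ shows that $\pi_{g^{-1}}$ and $\pi_g^{-1}$ agree at almost all sites. Induction on the length of $w$ now shows that, at almost all sites,
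\begin{align}
wx=\pi_wx\quad\text{for all }w\in K.\label{eq:act}
\end{align}

Second, we show that equal words give equal points. Fix $w,w'\in K$, and let $x'$ denote either $x$ for all sites or $\bar x$ for all sites. For a probe $S$, put
\begin{align*}
E&=\{x:a_{(1,w),x}=a_{(1,w'),x'}\},\\
S''&=\{x\in E:\pi_{w'}x'\in S\}.
\end{align*}
The words of slot $(1,w)$ at $S''$ can be read from $A[(1,w'),\pi_{w'}^{-1}S]$. They are therefore determined by $A[(1,e),S]$. By \eqref{eq:perm} and \eqref{eq:unique}, $\|S''\setminus\pi_w^{-1}S\|\approx0$. The set $E$ depends only on $\omega$, and given $\omega$, each $x\in E$ with $\pi_wx\neq\pi_{w'}x'$ lies in $S''\setminus\pi_w^{-1}S$ with probability $1/4$. Together with \eqref{eq:act}, this shows that at almost all sites,
\begin{align}
a_{(1,w),x}=a_{(1,w'),x'}\ \Longrightarrow\ wx=w'x'.\label{eq:eq}
\end{align}
There are boundedly many choices of $w$, $w'$ and the map $x\mapsto x'$, so \eqref{eq:eq} holds for all of them at once at almost all sites.

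Almost all sites belong to valid channel uses. By V2 and \eqref{eq:eq}, the tuple $(wx)_{w\in K}$ passes at almost all sites. By V3 and \eqref{eq:eq}, $Jx=\bar x\neq x$ at almost all sites. Each conjugate $J_{w,r}$ has as many fixed points as $J$, which is $o(m)$ on average. By Lemma 1(b), the expected fraction of points that are not accepted tends to zero. By Theorem 4, this fraction is at least $\varepsilon$ for every value of $\omega$. This contradiction proves Theorem 5.\hfill$\blacksquare$

\begin{thebibliography}{22}
\bibitem{dmt}
N. Devroye, P. Mitran, and V. Tarokh, ``Achievable rates in cognitive radio channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 5, pp. 1813--1827, 2006.

\bibitem{chusu}
H.-Y. Chu and H.-J. Su, ``On the capacity region of the cognitive interference channel with unidirectional destination cooperation,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2011, arXiv:1102.3763.

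\bibitem{kh}
M. Kazemi and S. Hashemgeloogerdi, ``On the cooperative communication over cognitive interference channel,'' arXiv:1401.7261.

\bibitem{kaz}
M. Kazemi, ``The capacity of degraded cognitive interference channel with unidirectional destination cooperation,'' arXiv:1801.06956.

\bibitem{rtd}
S. Rini, D. Tuninetti, and N. Devroye, ``New inner and outer bounds for the discrete memoryless cognitive interference channel and some capacity results,'' arXiv:1003.4328, Thm.~VIII.1.

\bibitem{lk}
Y. Liang and G. Kramer, ``Rate regions for relay broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 10, pp. 3517--3535, 2007.

\bibitem{ea}
A. El Gamal and M. Aref, ``The capacity of the semideterministic relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 28, no. 3, p. 536, 1982.

\bibitem{epg}
D. Elkouss and D. P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' \emph{Nature Commun.}, vol. 9, art. 1149, 2018.

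\bibitem{li}
C. T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, no. 6, 2023.

\bibitem{wyd}
R. Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.

\bibitem{ss}
F. Salek and G. Smith, ``A single-letter characterization of the broadcast channel capacity region,'' arXiv:2612.20853.

\bibitem{bclv}
L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, ``The Aldous--Lyons conjecture I: Subgroup tests,'' arXiv:2408.00110.

\bibitem{bcv}
L. Bowen, M. Chapman, and T. Vidick, ``The Aldous--Lyons conjecture II: Undecidability,'' arXiv:2501.00173.

\bibitem{mip}
Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, ``MIP$^*$ = RE,'' arXiv:2001.04383.

\bibitem{sk}
S. Saeedi Bidokhti and G. Kramer, ``Capacity bounds for diamond networks with an orthogonal broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 12, 2016.

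\bibitem{nle}
P. Noorzad, M. Langberg, and M. Effros, ``Negligible cooperation: Contrasting the maximal- and average-error cases,'' arXiv:1911.10449.

\bibitem{lals}
F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, ``Playing games with multiple access channels,'' \emph{Nature Commun.}, vol. 11, art. 1497, 2020.

\bibitem{cg}
B. Chor and O. Goldreich, ``Unbiased bits from sources of weak randomness and probabilistic communication complexity,'' \emph{SIAM J. Comput.}, vol. 17, no. 2, pp. 230--261, 1988.

\bibitem{blr}
M. Blum, M. Luby, and R. Rubinfeld, ``Self-testing/correcting with applications to numerical problems,'' \emph{J. Comput. Syst. Sci.}, vol. 47, no. 3, pp. 549--595, 1993.

\bibitem{bchks}
M. Bellare, D. Coppersmith, J. H{\aa}stad, M. Kiwi, and M. Sudan, ``Linearity testing in characteristic two,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 6, pp. 1781--1795, 1996.

\bibitem{has}
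J. H{\aa}stad, ``Some optimal inapproximability results,'' \emph{J. ACM}, vol. 48, no. 4, pp. 798--859, 2001.

\bibitem{adt}
A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 4, pp. 1872--1905, 2011.
\end{thebibliography}
\end{document}
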